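# A computable halting probability that is incompressible on its own Turing submachine, and optimal subprograms for the Busy Beaver Plus function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahão extended every computable time bound $t$ to a bound $T$ whose Turing submachine reaches its own Busy Beaver Plus value $BB_T^+(N)$ from a lower approximation to its own halting probability $\Omega_T$, using $2N+O(1)$ bits. He asked whether such a halting probability can be random relative to its submachine. Working under his conditions on the language, and passing approximations as subprograms, we first reduce the size to the optimal $N+O(1)$ for every $t$. We then assume that $\Omega_t$ is computable and build an extension that keeps this size and accepts *every* lower approximation. Its halting probability is computable, yet incompressible on the submachine itself. An extension with these properties exists if and only if $\Omega_t$ is computable. Finally, we give an admissible language and a bound $t$ for which no extension has an incompressible halting probability.

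**Keywords:** Algorithmic information; Subrecursion; Busy Beaver function; Halting probability; Time-bounded Turing machines

**MSC:** 68Q30, 03D32, 03D20

## 1. Introduction

We begin by recalling the setting of [1, 2]. A universal machine $U$ becomes a **Turing submachine** $U_T$ when each program $p$ is stopped after $T(p)$ steps, for a total computable $T$. This submachine has its own program-size complexity $H_T$ and its own halting probability $\Omega_T$. It also has a **Busy Beaver Plus** function $BB_T^+(N)$, which exceeds by one the largest output of its programs of size at most $N$. This function is computable, but no program running on $U_T$ computes it.

Abrahão [1, Theorems 10.1 and 10.2] proved that every time bound $t$ has an extension $T\ge t$ with the following property. For each $N$, some program of size at most $2N+C$, running on $U_T$, turns a lower approximation to $\Omega_T$ into a number at least $BB_T^+(N)$. This imitates one step of Chaitin's proof that $\Omega$ is random [7]. However, that submachine guarantees time for an approximation only when programs shorter than the call already account for it. Chaitin's proof needs compressed approximations too, and [1] leaves open whether there is a corresponding **sub-randomness** of $\Omega_T$.

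The closest result we know is due to Hölzl, Kräling and Merkle [10]; see also [4]. For an optimal prefix-free machine and a sufficiently large computable time bound, the sum $\sum_x2^{-K^t(x)}$ over time-bounded prefix complexities is Martin-Löf random. That number is therefore not computable, whereas the aim of [1] is an object that is computable from outside the submachine and irreducible from inside. Randomness for subrecursive classes is studied in [5, 12], and machines with computable halting probability in [8]. It is routine to compute a real that is incompressible for one such machine fixed in advance. Here the real has to be the halting probability of the machine, and the machine has to be able to use its approximations.

We first obtain the optimal size $N+C$ for every $t$ (Theorem 4.1). This step is elementary: it keeps the algorithm of [1] and passes the approximation as a subprogram instead of writing it out.

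The main result is Theorem 7.1. If $\Omega_t$ is computable, there is $T\ge t$ such that the size $N+C$ is attained, every lower approximation can be used however it is compressed, and
$$\Omega_T\text{ is computable},\qquad H_T(\Omega_T{\upharpoonright}n)-n\longrightarrow\infty .$$
The submachine can also be closed under any prescribed uniformly computable family of total functions, such as the primitive recursive ones. If $U$ is optimal, it can satisfy the coding theorem as well (Corollary 7.2).

In [1], time-bounded halting probabilities are treated as computable. This is correct when the language has computable weight, but it does not follow from the conditions stated there. Section 8 shows that our hypothesis on $\Omega_t$ is necessary for Theorem 7.1, and that it cannot simply be dropped even if only sub-randomness is wanted.

## 2. Language $L$

We identify bit strings with natural numbers in length-lexicographic order, so that the number $0$ is the empty string. Logarithms are binary, and $\langle x,y\rangle$ is a computable pairing bijection. Let $H(x)$ be the size of a shortest program that prints $x$ on $U$.

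We assume throughout the following consequences of the conditions in [1, Section 2.1].

- **(L1)** The halting programs form a prefix-free set.
- **(L2)** Every partial computable function $\varphi$ of two strings has a **head** $P$ and a constant $c_P$ such that, for all halting programs $p,q$,
$$U(P\circ p\circ q)\simeq\varphi(p,q),\qquad \max(|p|,|q|)<|P\circ p\circ q|\le |p|+|q|+c_P .$$
The operation $(P,p,q)\mapsto P\circ p\circ q$ is computable and injective on such triples.
- **(L3)** For some rational $\epsilon>0$, we have $H(x)\le |x|+(1+\epsilon)\log(|x|+2)+O(1)$.

The usual optimal prefix-free machine, universal by adjunction, also satisfies these conditions, with $P\circ p\circ q=Ppq$.

Fix a halting program $o$ and a head $E$ with $U(E\circ p\circ q)=U(p)$. For a halting $p$, obtain $\operatorname{pad}(p,n)$ by applying $p\mapsto E\circ p\circ o$ at least once, and until the size is at least $n$. The result has the same output as $p$ and size at most $\max(n,|p|)+O(1)$.

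## 3. Definitions and notations

a) The **weight** of a set of programs is $w(S)=\sum_{p\in S}2^{-|p|}$. We put $Q_S(x)=w\{p\in S:U(p)=x\}$.

b) A **time bound** is a total computable function $T$ on programs. The **subprograms** of $U_T$ are the members of
$$D_T=\{p:U(p)\text{ halts within }T(p)\text{ steps}\}.$$
In [1] all outputs are shifted by one to reserve a symbol for time-outs. We omit this shift.

c) With $\max\emptyset=0$, we define
$$\Omega_T=w(D_T),\qquad H_T(x)=\min\{|p|:p\in D_T,\ U(p)=x\},$$
$$BB_T^+(N)=1+\max\{U(p):p\in D_T,\ |p|\le N\}.$$
Thus a subprogram with output at least $BB_T^+(N)$ has size greater than $N$.

d) We write $x\preceq y$ if $x$ is a prefix of $y$, and $x\prec y$ if it is a proper prefix. The dyadic rational with digits $x$ is $0.x$, and $\omega{\upharpoonright}n$ is the string of the first $n$ digits of a real $\omega$. A string $x$ is a **lower approximation** to $\omega$ if $0.x<\omega$.

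e) A real $\omega$ is **sub-random** for $U_T$ if $H_T(\omega{\upharpoonright}n)\ge n-O(1)$.

**Lemma 3.1.** *Let $D\supseteq D_t$ be a set of halting programs. If $D$ is decidable, or is computably enumerable with computable weight, then $D=D_T$ for some time bound $T\ge t$.*

**Proof.** In the second case we can decide whether $p\in D$ by enumerating $D$ until the missing weight is below $2^{-|p|}$. For $p\in D$, let $T(p)$ be the larger of $t(p)$ and the running time of $p$. Otherwise let $T(p)=t(p)$. ∎

If all halting programs lie in a decidable language $L$ of computable weight, then every $\Omega_t$ is computable. Indeed, $w(D_t)$ and $w(L\setminus D_t)$ are both approximable from below, and their sum is computable.

## 4. Subprograms $B\circ p\circ q$

The algorithm of [1] reads $x$, finds the least $k$ such that the subprograms of size at most $k$ weigh at least $0.x$, and prints $BB_T^+(k)$. We keep this algorithm and the induction on size used there. The new point is that a subprogram with maximal output is itself a short description of a suitable $x$.

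**Theorem 4.1.** *For every time bound $t$ there are a time bound $T\ge t$, strings $B,q$ and a constant $C$ with the following property. For every $N\ge C$, some $p\in D_T$ prints a lower approximation to $\Omega_T$ and satisfies*
$$B\circ p\circ q\in D_T,\qquad U(B\circ p\circ q)=BB_T^+(N),\qquad N<|B\circ p\circ q|\le N+C .$$

**Proof.** Consider the following recursion with parameters $A,B,q$. Put $R_{-1}=\emptyset$. Let $R_n$ consist of the programs of size at most $n$ that

1. belong to $D_t\cup\{o\}$; or
2. equal $A\circ p\circ q$ with $p\in R_{n-1}$; or
3. equal $B\circ p\circ q$ with $p\in R_{n-1}$ and $0.U(p)\le w(R_{|p|})$.

We now choose the heads $A$ and $B$. On input $(p,q)$, each reads a pair of strings from $U(q)$ and uses that pair, together with $q$, as the parameters of the recursion. Then $A$ prints the $|p|$-bit string $x$ with $0.x=w(R_{|p|})$. The head $B$ finds the least $k$ with $w(R_k)\ge0.U(p)$ and prints $1+\max U(R_k)$. Finally, let $q$ be a program that prints $\langle A,B\rangle$.

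By induction, $R_n$ is computed in finite time and consists of halting programs. Indeed, forming $R_n$ and running its members of types 2 and 3 requires only the sets $R_k$ with $k<n$ and their outputs. Also, $w(R_k)<1$ by (L1), since infinitely many programs halt.

Let $R=\bigcup_nR_n$. Concatenation increases size, so $R_n=\{p\in R:|p|\le n\}$. Hence $R$ is decidable, and $R=D_T$ for some $T\ge t$.

For $N\ge|o|$, choose $r\in R_N$ with the largest output, and put $p=A\circ r\circ q$. Then $0.U(p)=w(R_{|r|})<w(R_{|p|})$, so $B\circ p\circ q\in R$. Since $w(R_{|r|-1})<w(R_{|r|})$, this subprogram finds $k=|r|$ and prints $1+U(r)=BB_T^+(N)$. Its size is at most $|r|+O(1)$. ∎

## 5. Program $Z$

For the main theorem we need to raise a halting probability by a prescribed amount. Such adjustments are familiar for universal machines [6]. The following version uses only (L1)–(L3).

**Lemma 5.1.** *For every time bound $t$ there are a rational $\gamma\in(0,1)$ and a head $Z$, whose only possible outputs are $0$ and $1$, with the following property. Every computable $r\in(0,\gamma)$ is the weight of a computably enumerable set of programs that have head $Z$, print $0$ and lie outside $D_t$.*

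**Proof.** On input $(p,q)$, the head $Z$ forms $z=U(q)\circ p\circ q$. It prints $1$ if $z\in D_t$ and $U(z)=0$, and prints $0$ otherwise. Fix $q$ with $U(q)=Z$. For every halting $p$, the program $Z\circ p\circ q$ halts. If it belonged to $D_t$, its output would differ from itself. So it lies outside $D_t$ and prints $0$.

Choose $c$ so that $p\mapsto E\circ p\circ o$ and $p\mapsto Z\circ p\circ q$ each add at most $c$ bits. Take $2^{3c+1}$ halting programs $p_j$ with distinct outputs. Let $k_0$ exceed all their sizes, and put $\gamma=2^{-k_0}$.

For $k=k_0,k_0+c,k_0+2c,\dots$, *level $k$* consists of the programs $Z\circ\operatorname{pad}(p_j,k)\circ q$. Since $k\le|\operatorname{pad}(p_j,k)|<k+c$, these programs are distinct for distinct pairs $(j,k)$. Each has weight strictly between $2^{-k-2c}$ and $2^{-k}$.

We enter level $k$ with a remainder $0<r<2^{c+1-k}$. By approximating $r$, we verify either $r>2^{-k}$ or $r<2^{1-k}$. In the first case we enumerate an unused program of the level, subtract its weight from $r$, and repeat. In the second case we pass to the next level. The remainder stays positive and the whole level weighs more than $2^{c+1-k}$, so we leave each level before exhausting it. Hence the remainder tends to $0$. ∎

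## 6. Function $\Pi$ and number $\omega$

Allowing a call on a lower approximation raises the halting probability. This creates new lower approximations, and the output of the call may itself be turned into one. The resulting feedback need not obviously converge at a computable rate. We first solve this problem for measures, and return to programs in the next section.

A **measure** is a function $m:\mathbb N\to[0,\infty)$ of finite total mass $\|m\|$. It is **effective** if its values are uniformly computable and $\|m\|$ is computable. For a partial function $f$, put $f_*m(y)=m(f^{-1}(y))$. A **kernel** is a uniformly computable family of probability measures $K_{x,y}$. We write
$$K(m)=\sum_{x,y}m(x)m(y)K_{x,y}.$$

**Proposition 6.1.** *Let $m_0$ be an effective measure with $\|m_0\|\le3$, let $K$ be a kernel, and let $\sigma_0$ be a nonempty string. There are*

- *a computable non-dyadic real $\omega$ whose digits begin with $\sigma_0$,*
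- *an effective measure $m$ with $\|m\|\le4$, and a constant $\kappa>0$,*
- *a partial computable $\Pi\ge1$ with domain $\{x:0.x<\omega\}$, nondecreasing in $0.x$,*
- *a total computable $\alpha$ whose values are nonempty strings in that domain,*

*such that*
$$m=m_0+\kappa\bigl(\Pi_*m+\alpha_*m+K(m)\bigr),\tag{1}$$
$$m\{y:y\ge\Pi(x)\}\le\omega-0.x\quad\text{whenever }0.x<\omega,\tag{2}$$
$$\Pi(\alpha(y))>y\quad\text{for all }y,\tag{3}$$
$$\sum_n2^nm(\omega{\upharpoonright}n)<\infty.\tag{4}$$

**The key idea of the proof.** We cut the current interval into cells so small that no string carrying mass represents an interior point of a cell. Then we cross the cells from left to right, answering the calls we pass. Any mass that now appears inside a cell is new, and the new mass is only a small fraction of the bound on the old. So we can stop at a cell where the bound on the density of unanswered calls has been halved. All later feedback then fits inside that cell.

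**Proof.** Put
$$h_0=2^{-|\sigma_0|},\qquad \kappa=h_0/512,\qquad \delta_n=2^{2-n}/h_0 .$$
Both $\kappa$ and $\kappa\delta_n$ are at most $1/128$.

*a) Two operations.* We maintain a finitely supported rational measure $\mu$, initially zero. The function $\alpha$ is defined on its support, and $\Pi$ is initially nowhere defined. Let $\Phi(\mu)$ be the right side of (1), evaluated with the current $\mu,\Pi,\alpha$. It is an effective measure. If $\|\mu\|\le4$, then
$$\|\Phi(\mu)\|=\|m_0\|+\kappa\bigl(\mu(\operatorname{dom}\Pi)+\|\mu\|+\|\mu\|^2\bigr)\le3+24\kappa\le4.\tag{5}$$
Call $u=\|\Phi(\mu)\|-\|\mu\|$ the **deficit**.

A **move** to a position $a\in(0,1)$ sets $\Pi(x)=1+\max\operatorname{supp}\mu$ for all $x$ with $0.x\le a$ at which $\Pi$ is still undefined. Our moves will obey the following rule.

> **(R)** Positions increase strictly. The distance between consecutive positions is at least the mass added to $\mu$ between the two moves.

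An **update** with rational tolerance $\eta>0$ replaces $\mu$ by a finitely supported rational $\mu'$ such that
$$\mu\le\mu'\le\Phi(\mu),\qquad \|\Phi(\mu)\|-\|\mu'\|\le\eta .$$
It also defines $\alpha(y)$ for every $y$ new to the support. Before the first move, put $\alpha(y)=\sigma_0$. Afterwards choose a string with $a<0.\alpha(y)<a+d$. Here $a$ is the current position, and $d>0$ is the mass added since the last move, including this update.

Both operations are effective, and both preserve $\mu\le\Phi(\mu)$ and $\|\mu\|\le4$. By (5), adding mass $\Delta$ raises $\|\Phi(\mu)\|$ by at most $10\kappa\Delta\le\Delta/2$. Thus an update leaves a deficit of at most $\eta+u/2$. Finitely many updates therefore bring the deficit below any prescribed positive rational.

Now compare any two moments. Let $u$ be the deficit at the first. Let $v$ be the mass, at the first, of the strings that enter $\operatorname{dom}\Pi$ between the two. By (5) and $\mu\le\Phi(\mu)$, the mass $\Delta$ added between them satisfies $\Delta\le u+\kappa v+\Delta/2$. Hence
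$$\Delta\le2u+2\kappa v.\tag{6}$$

*b) The rounds.* We construct strings $\sigma_0\prec\sigma_1\prec\cdots$, and put $h_n=2^{-|\sigma_n|}$. Let $S_0$ be the set of all strings. For $n>0$, let $S_n$ be the set of proper extensions of $\sigma_n$. Round $n$ begins with
$$u\le\kappa\delta_nh_n,\qquad \mu(S_n)\le\delta_nh_n.\tag{7}$$
For $n>0$ we also require that the position is $0.\sigma_n$, and that at most $h_n/2$ has been added since the move there. Since $\delta_0h_0=4$, preliminary updates establish (7) for $n=0$.

All subsequent positions will lie in $(0.\sigma_n,\,0.\sigma_n+h_n)$. So every string that subsequently enters $\operatorname{dom}\Pi$ belongs to $S_n$. By (6) and (7), at every later moment,
$$\text{the mass added since round $n$ began is at most }4\kappa\delta_nh_n.\tag{8}$$

Choose $\ell\ge|\sigma_n|+2$ at least as large as the length of every string in the current support. Put $g=2^{-\ell}$. The **cells** are the $M=h_n/(4g)$ strings of length $\ell$ that begin with $\sigma_n10$.

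To *visit* a cell $\tau$, move to $0.\tau$ and make enough updates to ensure $u\le\kappa\delta_{n+1}g$. Let $d$ be the mass added during the visit. Accept $\tau$ if

- (i) $d\le g/2$;
- (ii) $\mu\{x:\tau\prec x\}\le\delta_{n+1}g$;
- (iii) $\sum_{\sigma_n\prec x\preceq\tau}2^{|x|}\mu(x)\le32\delta_n$.

These are comparisons of rational numbers. Begin with the leftmost cell. If $\tau$ is rejected, visit the first later cell $\tau'$ with $0.\tau'\ge0.\tau+d$. If $\tau$ is accepted, put $\sigma_{n+1}=\tau$; the requirements for round $n+1$ then hold. Rule (R) is respected, since the leftmost cell is at $0.\sigma_n+h_n/2$.

*c) Some cell is accepted.* Suppose that we run out of cells. By (8), the mass added in the round is $\Delta\le16\kappa\delta_nMg$.

Cells are skipped only after a visit that fails (i). Such a visit accounts for at most $\lceil d/g\rceil\le2d/g$ cells, counting itself and those it causes us to skip. The total number of these cells is at most
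$$2\Delta/g\le32\kappa\delta_nM\le M/4 .$$

The sets in (ii) are disjoint for distinct cells. By the choice of $\ell$, they had mass zero when the round began. So the number of cells failing (ii) is at most
$$\Delta/(\delta_{n+1}g)\le32\kappa M\le M/4 .$$

For (iii), use the value of $\mu$ at the end of the round, which bounds all earlier values. A string $x$ is a prefix of at most $2^{\ell-|x|}$ cells. Hence the left sides of (iii), summed over all cells, total at most
$$2^\ell\mu(S_n)\le2\delta_nh_n/g=8\delta_nM .$$
So at most $M/4$ cells fail (iii).

Altogether at most $3M/4$ cells were skipped or rejected, a contradiction.

*d) The limit.* Let $\omega=\lim0.\sigma_n$ and $m=\lim\mu$. The real $\omega$ is computable. It is not dyadic, because each round appends a string beginning with $10$. The positions increase to $\omega$, so $\Pi$ has the stated domain. It is nondecreasing because the support only grows.

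By (8), $m$ is effective. At the beginnings of the rounds the deficits tend to zero, so monotone convergence gives (1).

Suppose that $\Pi(x)$ is defined by the move to $a\ge0.x$. All mass on numbers $y\ge\Pi(x)$ is added after that move. By (R) this mass is at most $\omega-a$, which proves (2).

Rule (R) and the choice of $\alpha$ give $0.\alpha(y)<\omega$. The value $\Pi(\alpha(y))$ is defined only after $y$ has entered the support, which proves (3).

Finally, test (iii), together with (8) for round $n+1$, gives
$$\sum_{\sigma_n\prec x\preceq\sigma_{n+1}}2^{|x|}m(x)\le32\delta_n+4\kappa\delta_{n+1}.$$
Summing over $n$ proves (4). ∎

## 7. Submachine $U_T$ and sub-randomness

We can now prove the main result. In part (b), "the subprograms with output less than $\Pi(x)$ weigh at least $0.x$" is the guarantee that the algorithms of [1, 7] provide when they halt.

**Theorem 7.1.** *Let $t$ be a time bound such that $\Omega_t$ is computable, and let $(f_i)$ be a uniformly computable sequence of total functions. There are a time bound $T\ge t$, a partial computable function $\Pi$, and a computable transformation $p\mapsto\pi[p]$ of halting programs, with*
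$$U(\pi[p])\simeq\Pi(U(p)),\qquad |\pi[p]|\le|p|+O(1),$$
*such that the following hold.*

**(a) Closure.** *For all $x,y,i$,*
$$H_T(x)\le|x|+(1+\epsilon)\log(|x|+2)+O(1),$$
$$H_T(\langle x,y\rangle)\le H_T(x)+H_T(y)+O(1),\qquad H_T(f_i(x))\le H_T(x)+O_i(1).$$

**(b) Every lower approximation can be used.** *Let $p$ be any subprogram with nonempty output $x$. Then $\pi[p]\in D_T$ if and only if $0.x<\Omega_T$. In that case, the subprograms with output less than $\Pi(x)$ weigh at least $0.x$.*

**(c) Optimal size.** *For every $N$, some subprogram $p$ prints a lower approximation to $\Omega_T$ and satisfies*
$$\pi[p]\in D_T,\qquad U(\pi[p])\ge BB_T^+(N),\qquad |\pi[p]|\le N+O(1).$$
*Moreover, $N<H_T(BB_T^+(N))\le N+O(1)$.*

**(d) Sub-randomness.** *The real $\Omega_T$ is computable, and*
$$\sum_n2^{\,n-H_T(\Omega_T\upharpoonright n)}<\infty .$$
*In particular, $H_T(\Omega_T{\upharpoonright}n)-n\to\infty$.*

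**(e) Required accuracy.** *For $N\ge1$ and $0.x<\Omega_T$,*
$$\Omega_T-0.x<2^{-N}\ \Longrightarrow\ \Pi(x)\ge BB_T^+(N)\ \Longrightarrow\ \Omega_T-0.x=O(N^{1+\epsilon}2^{-N}).$$
*The total weight of the subprograms with output at least $BB_T^+(N)$ lies between $2^{-N-O(1)}$ and $O(N^{1+\epsilon}2^{-N})$.*

**The key idea of the proof.** We close $D_t$ under the required operations, with enough padding that the distribution of outputs stays below the measure of Proposition 6.1. Programs with head $Z$ then raise the halting probability to exactly $\omega$.

**Proof.** *Step 1: the measure.* Take $\gamma$ and $Z$ from Lemma 5.1. That lemma and (L1) imply $\Omega_t+\gamma\le1$. Choose a nonempty $\sigma_0$ whose closed dyadic interval lies inside $(\Omega_t+\gamma/2,\ \Omega_t+\gamma)$. Put
$$\lambda(x)=|x|+\lceil(1+\epsilon)\log(|x|+2)\rceil+c_0,$$
with $c_0$ so large that $\sum_x2^{-\lambda(x)}\le1$. This sum is computable. Since $\Omega_t$ is computable too,
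$$m_0=2Q_{D_t}+2^{-\lambda}$$
is an effective measure of mass at most $3$.

Let $K_{x,y}$ be the average of the point masses at $\langle x,y\rangle$, $f_y(x)$ and $x+1$. Apply Proposition 6.1. Let $F$ consist of these three functions of $(x,y)$ and the function $(x,y)\mapsto\alpha(x)$. By (1), there is a constant $b$ such that, for all $f\in F$ and all $z$,
$$\Pi_*m(z)\le b\,m(z),\qquad \sum_{f(x,y)=z}m(x)m(y)\le b\,m(z).\tag{9}$$
Fix an integer $k\ge5$ with $\theta:=2^{-k}(1+5b)\le\gamma/8$.

*Step 2: the programs.* By (L3), a search finds for each $x$ a program of size at most $\lambda(x)+O(1)$ that prints $x$. Pad it with target size $\lambda(x)+k$, and call the result $\operatorname{lit}(x)$.

Choose heads $P_\Pi$ and $P_f$, for $f\in F$, that compute $\Pi(U(p))$ and $f(U(p),U(q))$ on input $(p,q)$. Define
$$\pi[p]=P_\Pi\circ\operatorname{pad}(p,|p|+k)\circ o,$$
$$f[p,q]=\operatorname{pad}(P_f\circ p\circ q,\ |p|+|q|+k).$$
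Each of these exceeds the total size of its arguments by at least $k$ and by at most a constant.

For a set $X$ of halting programs, put
$$\Gamma(X)=\{\pi[p]:p\in X,\ 0.U(p)<\omega\}\cup\{f[p,q]:f\in F,\ p,q\in X\}.$$
The condition $0.x<\omega$ is decidable, because $\omega$ is computable and not dyadic. Define
$$G_0=D_t\cup\{\operatorname{lit}(x):x\in\mathbb N\},\qquad G_{j+1}=G_0\cup\Gamma(G_j),\qquad G=\bigcup_jG_j .$$
Then $G$ is a computably enumerable set of halting programs, and $G=G_0\cup\Gamma(G)$.

We have $Q_{D_t}\le m/2$, and $\operatorname{lit}(x)$ weighs at most $2^{-k}m(x)$. So $Q_{G_0}\le m$. If $Q_{G_j}\le m$, then (9) gives $Q_{G_{j+1}\setminus D_t}\le\theta m$, and hence $Q_{G_{j+1}}\le m$. Therefore
$$Q_G\le m,\qquad \Omega_t\le w(G)\le\Omega_t+4\theta\le\Omega_t+\gamma/2.\tag{10}$$

*Step 3: the weight of $G$ is computable.* There are one unary and four binary operations, and $w(G)\le1$. Thus, for $X\subseteq G$,
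$$w(\Gamma(G)\setminus\Gamma(X))\le9\cdot2^{-k}\,w(G\setminus X)\le\tfrac12w(G\setminus X).$$
Given a rational $\eta>0$, we can compute a finite $X_0\subseteq G_0$ with $w(G_0\setminus X_0)\le\eta$. Put $X_{j+1}=X_0\cup\Gamma(X_j)$. These finite sets are computable, and
$$w(G\setminus X_{j+1})\le\eta+\tfrac12w(G\setminus X_j).$$
So $w(G\setminus X_j)\le2\eta+2^{-j}$, as required.

*Step 4: the time bound.* By (10), $\omega-w(G)$ is a computable real in $(0,\gamma)$. Take a set of programs of this weight from Lemma 5.1.

This set is disjoint from $G$. Indeed, it avoids $D_t$, and each member of $G\setminus D_t$ has head $E$ or $P_\Pi$. These heads have unbounded outputs, the latter by (3), so neither equals $Z$. Injectivity in (L2) gives the disjointness.

By Lemma 3.1, the union of the two sets is $D_T$ for some $T\ge t$. We have $\Omega_T=\omega$. Every subprogram with nonempty output belongs to $G$, so
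$$2^{-H_T(x)}\le Q_{D_T}(x)\le m(x)\qquad\text{for nonempty }x.\tag{11}$$

*Step 5: the five assertions.*

(a) The first bound is witnessed by $\operatorname{lit}(x)$. For the others, apply the operations of $F$ to shortest subprograms, using $\operatorname{lit}(0)$ for the empty string.

(b) If $0.x<\omega$, then $\pi[p]\in\Gamma(G)\subseteq D_T$. Otherwise $\pi[p]$ does not halt at all. By (2) and (11), the subprograms with output at least $\Pi(x)$ weigh at most $\Omega_T-0.x$.

(c) It suffices to treat large $N$. Let $r$ have the largest output among the subprograms of size at most $N$. This output is nonempty, so $r\in G$. Put $p=\alpha[r,\operatorname{lit}(0)]$. By (3), $\pi[p]$ is a subprogram with output greater than $U(r)$, and its size is at most $N+O(1)$. Applying the successor operation to $r$ gives the last assertion.

(d) Combine (4) and (11).

(e) A subprogram of size at most $N$ weighs at least $2^{-N}$. If $\Omega_T-0.x<2^{-N}$, then (2) and (11) force its output to be less than $\Pi(x)$. This is the first implication.

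For large $N$, put $n=N-\lceil(1+\epsilon)\log N\rceil-c_1$, with the constant $c_1$ chosen so that $|\pi[\operatorname{lit}(\omega{\upharpoonright}n)]|\le N$. Then
$$\Pi(\omega{\upharpoonright}n)<BB_T^+(N).$$
If $\Pi(x)\ge BB_T^+(N)$, monotonicity gives $0.x>0.(\omega{\upharpoonright}n)$. Hence $\Omega_T-0.x<2^{-n}=O(N^{1+\epsilon}2^{-N})$. By (2) and (11), $2^{-n}$ also bounds the weight in the last assertion. The lower bound on that weight follows from (c). ∎

Part (d) is the submachine form of the ample excess property of Martin-Löf random reals, due to Miller and Yu [11]. A polynomial gap like that in (e) already occurs for the unrestricted prefix Busy Beaver function [3, 9].

A change from the algorithm of Section 4 was unavoidable. Suppose that algorithm satisfied (a) and (b), and give it an $n$-bit lower approximation with error at most $2^{-n}$. It prints $BB_T^+(k)$ for some $k$, so $k\le n+O(\log n)$. The subprograms longer than $k$ then weigh at most $2^{-n}$. But for large $n$ they include shortest subprograms for at least half of the $2n$-bit strings, and by (a) these weigh at least $n^{-O(1)}$.

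For optimal machines, further theorems of [7] carry over with constant precision. We use the Kraft–Chaitin theorem in this form: if $U$ is an optimal prefix-free machine and $\lambda$ is a computable integer-valued function with $\sum_x2^{-\lambda(x)}<\infty$, then $H\le\lambda+O(1)$.

**Corollary 7.2.** *If $U$ is also optimal, the bound $T$ in Theorem 7.1 can be chosen so that, in addition,*
$$H_T(x)=-\log Q_{D_T}(x)+O(1),\qquad \sum_y2^{-H_T(\langle x,y\rangle)}=2^{-H_T(x)+O(1)},$$
$$\max_{|x|=n}H_T(x)=n+H_T(n)+O(1).$$

**Proof.** Include three more measures in the average defining $K_{x,y}$: the point mass at the first coordinate of $x$, the point mass at $|x|$, and the uniform measure on the strings of length $x$.

Since $m$ is positive and effective, there is a computable integer-valued $\lambda'$ with $m/4\le2^{-\lambda'}\le m$. By the Kraft–Chaitin theorem, we may use $\lambda'$ in place of $\lambda$ in Step 2. As $\lambda'\le\lambda+2$, the rest of the proof is unchanged.

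Now (11) shows that $2^{-H_T}$, $Q_{D_T}$ and $m$ agree up to constant factors; the empty string affects only the constants. This is the first assertion. From (1) we obtain, for some $C$,
$$C^{-1}m(x)\le m(\langle x,0\rangle)\le\sum_ym(\langle x,y\rangle)\le Cm(x),$$
$$m(x)\ge C^{-1}2^{-|x|}m(|x|),\qquad \sum_{|x|=n}m(x)\le Cm(n).$$
These give the other two assertions. ∎

## 8. The hypothesis on $\Omega_t$

First we show that Theorem 7.1 covers exactly the time bounds for which an extension satisfying (a) and (b) exists.

**Theorem 8.1.** *Let $T\ge t$ be time bounds such that every string is printed by a subprogram of $U_T$. If some computable transformation $\pi$ satisfies the equivalence in Theorem 7.1(b), then $\Omega_t$ is computable.*

**Proof.** Given a nonempty $x$, find a subprogram $p$ that prints it and test whether $\pi[p]\in D_T$. This decides whether $0.x<\Omega_T$, so $\Omega_T$ is computable. The reals $\Omega_t$ and $w(D_T\setminus D_t)$ are approximable from below and sum to $\Omega_T$. Hence both are computable. ∎

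Next we show that the conditions of [1] alone do not guarantee even sub-randomness. Call a language **admissible** if it is decidable and prefix-free, satisfies (L1)–(L3), and has uniquely decodable concatenations $P\circ w_1\circ\dots\circ w_k$ of its programs, of every arity $k$, with positive overhead $O(k)$.

**Theorem 8.2.** *There are an admissible language and a time bound $t$ such that every time bound $T\ge t$ satisfies*
$$\liminf_{n\to\infty}\frac{H_T(\Omega_T{\upharpoonright}n)}{n}=0 .$$

**The key idea of the proof.** By a finite injury argument, we add trivial programs to the language until each candidate halting probability has long blocks of zeros.

**Proof.** *a) The language.* Let $(\varphi_e)$ be a standard enumeration of the partial computable functions on tuples of strings. Given a decidable prefix-free set $\{v_0,v_1,\dots\}$, let $L$ consist of:

- *literals* $00\,1^{|s|}0\,s\,x$, where $s$ is the string identified with the number $|x|$, with output $x$;
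- *constants* $01v_i$, with output $0$;
- *concatenations* $1^{k+3}0\,Pw_1\cdots w_k$, where $k\ge1$ and $P,w_1,\dots,w_k\in L$, with output $\varphi_{U(P)}(w_1,\dots,w_k)$.

This prefix notation is uniquely readable, and $L$ is admissible with $\epsilon=1$.

Let $L_n$ be the part of $L$ that uses only constants with $i<n$. Its weight is the solution in $[0,1]$ of
$$W=\frac14+\frac14\sum_{i<n}2^{-|v_i|}+\sum_{k\ge1}2^{-k-4}W^{k+1}.$$
The right side is a contraction of $[0,1]$ with constant $3/16$. So $w(L_n)$ is computable from $v_0,\dots,v_{n-1}$, and $w(L_{n+1}\setminus L_n)\le2^{-|v_n|}$.

Let $W_e(n)$ be the weight of those $p\in L_n$ that are constants or satisfy $\varphi_e(p)=1$. One procedure approximates $W_e(n)$ to any given accuracy whenever $\varphi_e$ is total. Moreover,
$$\tfrac14\,2^{-|v_n|}\le W_e(n+1)-W_e(n)\le2^{-|v_n|}.\tag{12}$$

*b) The constants.* Let $e(j)$ be a computable sequence that takes every value infinitely often. Put $\eta_{-1}=1$. Recursively define
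$$\eta_j=2^{-r_j^2-4},\qquad N_j=\Bigl(1+\sum_{i<j}N_i\Bigr)\frac{2^{2-r_j}}{\eta_j},$$
where $r_j>j$ is the least integer for which $N_j\eta_j\le\eta_{j-1}/2$.

Strategy $j$ is allowed at most $N_j$ *actions*. An action appends strings $v_i$ of total weight $\eta_j$. Thus all strategies together add weight at most $1$, and those with index greater than $j$ add at most $\eta_j$.

We use nondecreasing lengths, at least equal to the current stage, and always take the leftmost string that extends no earlier one. The resulting set is prefix-free and decidable.

The strategies run in parallel. At its start, and after each action of a strategy $i\le j$, strategy $j$ discards its previous work and notes the current number $n$ of strings. It then tries to compute a rational $\widetilde W$ within $\eta_j$ of $W_{e(j)}(n)$. If this computation finishes and
$$\widetilde W\bmod2^{-r_j}\in[4\eta_j,12\eta_j],$$
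the strategy rests. If it finishes with any other value, the strategy acts, provided its allowance is not exhausted.

*c) Verification.* Suppose that $\varphi_{e(j)}$ is total. During a period with no action of smaller index, consecutive noted values of $W_{e(j)}$ increase by between $\eta_j/4$ and $2\eta_j$, by (12). They cannot jump over the interval $[5\eta_j,11\eta_j]$ modulo $2^{-r_j}$. So the strategy rests after at most $2^{2-r_j}/\eta_j$ actions in that period.

There are at most $1+\sum_{i<j}N_i$ such periods. Hence the allowance suffices, and the strategy eventually rests forever. After its last noted $n$, the value of $W_{e(j)}$ increases by at most $\eta_j$. Its limit therefore lies in $[3\eta_j,14\eta_j]$ modulo $2^{-r_j}$. Since $16\eta_j=2^{-r_j^2}$, the first $r_j^2$ digits of this limit have the form $x0^{r_j^2-r_j}$ with $|x|=r_j$.

Choose $P$ that, applied to the literal for $x$, prints $x0^{|x|^2-|x|}$. These applications and the constants form a decidable set of halting programs. Let $t$ be the running time on this set and zero elsewhere.

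Given $T\ge t$, let $\varphi_e$ be the characteristic function of $D_T$. Then $\Omega_T$ is the limit of $W_e(n)$. For each of the infinitely many $j$ with $e(j)=e$, we obtain
$$H_T(\Omega_T{\upharpoonright}r_j^2)\le r_j+O(\log r_j).\qquad∎$$

## 9. Conclusions

For every initial time bound, the size $2N+C$ of [1] can be replaced by the optimal $N+C$ once approximations are passed as subprograms. When the initial halting probability is computable, a single extension attains this size, accepts all lower approximations, and has a computable sub-random halting probability. This gives the sub-randomness asked about in [1].

The construction can be iterated, because $\Omega_T$ is again computable. Apply Theorem 7.1 to $T$, with $f_0(n)=\Omega_T{\upharpoonright}n$. The new submachine prints the first $n$ digits of $\Omega_T$ from $O(\log n)$ bits, while its own halting probability is sub-random for it. Repeating this gives an infinite chain of total machines, each of which compresses the halting probability of its predecessor but cannot compress its own.

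Our submachine differs from the particular one defined in [1]. Theorem 8.2 shows that the halting probability of the latter can fail to be sub-random. We have not determined for which languages and initial bounds it is sub-random, nor how slowly the bound $T$ of Theorem 7.1 can grow.
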